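# Approximability of fractional knapsack with a fixed penalty and several constraints: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kovalev (4OR 20:209–216, 2022) proves that the Fractional Knapsack Problem with Penalties is inapproximable by encoding a hard instance in a discontinuous and non-monotone penalty function. This paper asks which penalties are hard when the instance cannot be encoded in them: one function is fixed in advance and is shared by all items, up to scaling by their profits. Items may be heavier than the knapsack. The function is subject to three regularity conditions, which hold for all lower semicontinuous piecewise polynomial penalties with rational data. With one capacity constraint, every such penalty admits a fully polynomial-time approximation scheme. For any fixed number $d\ge2$ of constraints it is proved that, unless FPT = W[1], an efficient polynomial-time approximation scheme exists if and only if no fraction of an item is *rigid*. A fraction is rigid if it is more profitable, by a positive margin, than all collections of pieces of smaller total size. When $d$ is a parameter, the exact approximation threshold of each such penalty is determined under the Parameterized Inapproximability Hypothesis. For piecewise polynomial penalties that are positive and continuous on $(0,1)$, the existence of a fully polynomial-time scheme for fixed $d$ is also characterized, assuming $\mathcal P\ne\mathcal{NP}$.

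**Keywords** Knapsack problem · Penalty function · Computational complexity · Efficient polynomial-time approximation scheme

**Mathematics Subject Classification** 90C26 · 90C27 · 68W25 · 68Q27

## 1 Introduction

Malaguti et al. (2019) and Kovalev (2022) consider the Fractional Knapsack Problem with Penalties (FKPP), in which packing a proper fraction of an item incurs a penalty. The following version, with one penalty function and $d$ capacity constraints, is studied here. A function $f:[0,1]\to[0,\infty)$ with $f(0)=f(1)=0$ is fixed, and $F(x)=x-f(x)$ is the associated profit function. The input consists of items $N=\{1,\dots,n\}$, rational profits $p_j>0$, weights $w_{ij}\ge0$ and capacities $W_i>0$. The problem FKPP$(f,d)$ is

$$\max_x\ P(x)=\sum_{j\in N}p_jF(x_j),\ \text{ subject to}$$
$$\sum_{j\in N}w_{ij}x_j\le W_i,\quad i=1,\dots,d,$$
$$0\le x_j\le1,\quad j\in N.$$

Denote the optimal value by $P^*$ and the input length by $L$. As in Kovalev (2022), weights may exceed capacities, and Theorems 1 and 2 use such items. Formulas for particular penalties always refer to $0<x<1$.

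An *$\alpha$-approximation algorithm* returns a feasible solution of value at least $\alpha P^*$. An *Efficient Polynomial-Time Approximation Scheme (EPTAS)* takes a rational $\varepsilon\in(0,1)$ and achieves $\alpha=1-\varepsilon$ in time $g(\varepsilon)L^{O(1)}$, where $g$ is computable and the exponent does not depend on $\varepsilon$. It is a *Fully Polynomial-Time Approximation Scheme (FPTAS)* if $g$ is polynomial in $1/\varepsilon$. All constants may depend on $f$.

Kovalev (2022) gives an FPTAS for one constraint and non-negative non-decreasing profit functions that can be inverted efficiently. He also shows that no approximation is possible for general penalties, unless $\mathcal P=\mathcal{NP}$. The penalty in that proof is discontinuous and non-monotone, but it also contains an entire Partition instance. This raises the question of which features of a fixed and completely known penalty cause hardness.

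Let $\tau=\inf\{x\mid F(x)>0\}$. The penalty $f$ is called *admissible* if the following conditions hold.

- **(A1)** The function $f$ is lower semicontinuous. In particular, optimal solutions exist.
- **(A2)** A polynomial-time algorithm answers each query $(D',D)$, where $0<D'<D\le1$ are rational, with a rational $y\in[0,1]$ such that $F(y)\ge D'$ and $y\le\min\{x\mid F(x)\ge D\}$.
- **(A3)** The number $\tau$ is algebraic. Either $F(\tau)>0$, or $F(\tau+h)=ch^a(1+O(h))$ as $h\downarrow0$ for some $c>0$ and $a\ge1$.

Condition (A2) is an approximate form of Kovalev's inversion assumption. Neither monotonicity nor continuity is required.

Call $f$ *piecewise polynomial* if it is lower semicontinuous, has rational values at finitely many rational breakpoints, including 0 and 1, and is a polynomial with rational coefficients between consecutive breakpoints. Such penalties are admissible. For (A2), locate $\min\{x\mid F(x)\ge D\}$ by root isolation. Return this point if it is a breakpoint, and otherwise return a sufficiently close rational to its left on the same polynomial piece. For (A3), $\tau$ is a breakpoint or a root, and if $F(\tau)\le0$, then the polynomial to the right of $\tau$ vanishes at $\tau$ and is positive immediately after it.

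A *bundle* is a finite, possibly empty, multiset of numbers from $(0,1]$, called *pieces*. Its *size* is the sum of its pieces $y$, and its *value* is the sum of the numbers $F(y)$. The value never exceeds the size. For $0<t\le1$, define

$$\sigma(t)=\sup\{\text{value of }Y\mid Y\text{ is a bundle of size less than }t\}.$$

The point $t$ is called *rigid* if $F(t)>\sigma(t)$. Further, define

$$\rho_0=\inf_{x:\,F(x)>0}\frac{\sigma(x)}{F(x)},\qquad \rho(f)=\begin{cases}\rho_0&\text{if }\tau=0,\\0&\text{if }\tau>0.\end{cases}$$

Note that $\rho_0\le\sigma(1)\le1$, and that $\rho_0=1$ if and only if there is no rigid point.

For $d=1$, every admissible penalty admits an FPTAS (Remark 1). Penalties differ as soon as there is a second constraint. The main results for an admissible $f$ are the following.

1. For every fixed $d\ge2$, unless FPT = W[1], FKPP$(f,d)$ has an EPTAS if and only if $f$ has no rigid point.
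2. If $d$ is part of the input, every ratio below $\rho(f)$ is attainable in time $g(d)L^{O(1)}$. Under the Parameterized Inapproximability Hypothesis, no ratio above $\rho(f)$ is attainable in such time.

For example, $f(x)=x^2$ gives a discontinuous and non-monotone profit function and admits an EPTAS, whereas $f(x)=x/2$ gives an increasing profit function and has a rigid point. For rational $b\in[0,1]$, the penalty $(x-b)^2$ lies on the tractable side precisely when $b\in\{0,1,\frac12,\frac13,\dots\}$.

The closest earlier results concern the single penalty $f(x)=x$, which gives the multidimensional 0-1 knapsack problem. For fixed $d$, that problem has a polynomial-time approximation scheme (Frieze and Clarke 1984), whose running time was recently reduced to $n^{(d-1)/(2\varepsilon)+O(d)}$ by Bringmann et al. (2026). For $d=2$, it has no FPTAS unless $\mathcal P=\mathcal{NP}$ (Korte and Schrader 1981; Magazine and Chern 1984) and no EPTAS unless FPT = W[1] (Kulik and Shachnai 2010). Doron-Arad et al. (2024) exclude every constant ratio in time $g(d)L^{O(1)}$ under the Gap Exponential Time Hypothesis. Related mixed-integer programs with a fixed number of constraints are studied by Grobben et al. (2025). A classification by the penalty function does not appear to have been considered.

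The lower bounds are proved in the next section. Section 3 presents the matching algorithm. Section 4 gives further schemes for piecewise polynomial penalties and classifies those that are positive and continuous on $(0,1)$.

## 2 Non-approximability

As in Kulik and Shachnai (2010), two constraints with opposite perturbations are used to express an equation. The new difficulty is that many items must be forced to the same fraction, although that fraction may be heavily penalized and only two constraints are available. A suitable fraction is provided by the following lemma.

**Lemma 1** *Let $f$ be admissible and have a rigid point. Then all rigid points are rational. Moreover, there are a rigid point $t$, a rational $\gamma\in(0,1]$ and an integer polynomial $\pi$ such that, for every integer $s\ge1$, $2^{-\pi(s)}\le\gamma$ and*

*(a) every bundle of size at most $t+\gamma$ whose pieces are all less than $t$ has value at most $F(t)-\gamma$;*

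*(b) every bundle of size at most $t+2^{-\pi(s)}$ has value at most $F(t)+2^{-s}$.*

**Proof** For a rigid point $t$, take rationals $\sigma(t)<D'<D<F(t)$. The answer $y$ to the query $(D',D)$ satisfies $y\le t$ and $F(y)>\sigma(t)$. Hence $y=t$, and $t$ is rational.

The function $\sigma$ is non-decreasing and left-continuous. Therefore, $J=F-\sigma$ is upper semicontinuous on $(0,1]$. Since $J(x)\le x$ and $J$ takes a positive value, the maximizers of $J$ form a non-empty compact set. Let $t$ be the smallest of them.

Assume that (a) fails for every $\gamma=1/r$, $r=1,2,\dots$. Then there are bundles $Y_r$ of size at most $t+1/r$ and value greater than $F(t)-1/r$ whose pieces are less than $t$. They are non-empty for large $r$. Pass to a subsequence on which the largest piece $z_r$ of $Y_r$ converges to some $z\in[0,t]$.

- If $z=0$, delete pieces one at a time until the size is less than $t$. The deleted pieces have total size at most $1/r+z_r$, so $\sigma(t)\ge F(t)-2/r-z_r$. For large $r$, this contradicts rigidity.
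- If $z=t$, then the value of $Y_r$ is at most $F(z_r)+(t+1/r-z_r)\le\sigma(t)+o(1)$. This again contradicts rigidity.
- If $0<z<t$, replace the piece $z_r$ by any fixed bundle of size less than $z$. For large $r$, the resulting size is less than $t$. Upper semicontinuity of $F$ gives $\sigma(t)\ge F(t)-F(z)+\sigma(z)$. Thus $J(z)\ge J(t)$, contrary to the choice of $t$.

This proves (a). Next, it is shown that $\pi$ can be chosen so that

$$F(x)\le F(t)+2^{-s-1}\quad\text{for all }x\in[0,1]\text{ with }x\le t+2^{-\pi(s)}.\tag{1}$$

This is trivial if $F(t)+2^{-s-1}\ge1$. Otherwise, let $D'<D$ be the two multiples of $2^{-s-2}$ in $(F(t),F(t)+2^{-s-1}]$, and let $y$ be the answer to $(D',D)$. Since $F(y)>F(t)>\sigma(t)$, we have $y>t$. The length of $y$ is polynomial in $s$ and $t$ is a fixed rational, so $y-t>2^{-\pi(s)}$ for a suitable $\pi$. As $F(x)<D$ for $x<y$, relation (1) follows.

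Enlarge $\pi$ so that $2^{-\pi(s)}\le\min\{\gamma,2^{-s-1}\}$. If a bundle in (b) has a piece of size at least $t$, then (1) applies to that piece, and the other pieces have total size at most $2^{-s-1}$. Otherwise, (a) applies. □

In the problem $k$-SUM, lists $A_1,\dots,A_k$ of integers are given, and it is asked whether $u_1+\dots+u_k=0$ for some $u_i\in A_i$. This problem is W[1]-hard with parameter $k$ (Downey and Fellows 1995; Abboud et al. 2014).

**Theorem 1** *Let $f$ be admissible and have a rigid point. Then $k$-SUM reduces in polynomial time to finding a $(1-\varepsilon)$-approximate solution of FKPP$(f,2)$ with $\varepsilon=2^{-\Theta(k)}$. Hence, unless FPT = W[1], FKPP$(f,d)$ has no EPTAS for any $d\ge2$.*

**Proof** Take $t$, $\gamma$ and $\pi$ from Lemma 1. Let the integer $B$ exceed the absolute values of all list entries. Set $\beta=\gamma/24$ and $\varepsilon=\gamma\beta^k/4$, choose $s=O(k)$ with $2^{-s}\le\varepsilon/2$, and set

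$$\nu=2^{-\pi(s)}/8,\qquad\mu=\nu^{k+1}/(kB).$$

For each $u\in A_i$, create an item of *group $i$* with profit $\beta^i$, first weight $2^{-i}+\mu u$ and second weight $\nu^i-\mu u$. The capacities are

$$W_1=t\sum_{i=1}^k2^{-i},\qquad W_2=t\sum_{i=1}^k\nu^i.$$

Let $V=F(t)\sum_{i=1}^k\beta^i\le1$. If $u_1+\dots+u_k=0$, then packing the fraction $t$ of each of the corresponding items is feasible, and $P^*\ge V$.

Consider any feasible solution $x$. The positive coordinates in a group form a bundle. Call the group *full* if one of its pieces is at least $t$. Suppose that groups $1,\dots,h-1$ are full. The capacities left for groups $h,\dots,k$ are then at most

$$t\sum_{i\ge h}2^{-i}+\nu^{k+1}\le3\cdot2^{-h}\quad\text{and}\quad t\sum_{i\ge h}\nu^i+\nu^{k+1}\le(t+3\nu)\nu^h.$$

The second constraint limits group $h$. Its items have second weight at least $(1-\nu)\nu^h$, so its size is at most

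$$\frac{t+3\nu}{1-\nu}\le t+8\nu=t+2^{-\pi(s)}.\tag{2}$$

The first constraint limits all later groups together. For $i>h$, an item of group $i$ has first weight at least $2^{-i-1}$, so its ratio of profit to first weight is at most $2(2\beta)^{h+1}$. Since $F(y)\le y$, these groups contribute at most

$$3\cdot2^{-h}\cdot2(2\beta)^{h+1}=12\beta^{h+1}=\gamma\beta^h/2.\tag{3}$$

Now let $h$ be the first group that is not full. Bound (2) holds for each of the groups $1,\dots,h$. Lemma 1 and (3) give

$$P(x)\le\sum_{i<h}\beta^i\Big(F(t)+\frac\varepsilon2\Big)+\beta^h(F(t)-\gamma)+\frac{\gamma\beta^h}2\le V+\frac\varepsilon2-2\varepsilon<(1-\varepsilon)V.$$

Thus, if the $k$-SUM instance has a solution, then all groups are full in every $(1-\varepsilon)$-approximate solution.

Conversely, suppose that all groups are full in a feasible solution. Let $u_i$ correspond to a piece of size at least $t$ in group $i$. The first constraint gives $\sum_iu_i\le0$, and the second gives $\sum_iu_i\ge0$. Hence $k$-SUM is decided by checking whether all groups are full in the returned solution. For $d>2$, repeat a constraint. □

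The *Parameterized Inapproximability Hypothesis (PIH)* of Lokshtanov et al. (2020) concerns constraint satisfaction instances with $k$ conditions, each on two variables, over an alphabet $\{1,\dots,Q\}$. It is used in the following form, obtained by parallel repetition (Raz 1998). For every constant $\xi>0$, no algorithm with running time $g(k)Q^{O(1)}$ distinguishes satisfiable instances from those in which every assignment satisfies fewer than $\xi k$ conditions.

Guruswami et al. (2024) derive PIH from the Exponential Time Hypothesis. Since refutations of the latter have been announced (see Bringmann et al. 2026, footnote 1), PIH is treated here as an assumption in its own right.

The next reduction starts from the complementary weights of Doron-Arad et al. (2024). A fractional solution can mix several values of a variable, so moments of the mixtures are compared.

**Theorem 2** *Let $f$ be admissible and $\rho(f)<\alpha\le1$. Under PIH, FKPP$(f,d)$ with $d$ in the input has no $\alpha$-approximation algorithm with running time $g(d)L^{O(1)}$.*

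**Proof** A rational $t\in(0,1]$ with $F(t)>0$ and an integer constant $m$ are specified below. For every condition $e$, create a group $N_e$ containing one item of profit 1 for each pair of values that satisfies $e$. For $j\in N_e$ and a variable $v$ of $e$, let $z_j(v)\in(0,1]$ be the value that $j$ gives to $v$, divided by $Q$.

Impose $\sum_{j\in N_e}x_j\le t$ for every $e$. For every ordered pair of distinct conditions $e,e'$, every common variable $v$ and $s=1,\dots,2m$, impose

$$\sum_{j\in N_e}z_j(v)^s\,x_j+\sum_{j\in N_{e'}}\big(1-z_j(v)^s\big)\,x_j\le t.\tag{4}$$

There are $d=O(k^2)$ constraints. Suppose that the instance is satisfiable. Packing the fraction $t$ of the $k$ items that agree with a satisfying assignment is feasible. Hence an $\alpha$-approximate solution $x$ has value at least $\alpha kF(t)$.

*Case 1: $\tau=0$ or $F(\tau)>0$.* There is a point $t$ with $\sigma(t)<\alpha F(t)$. This follows from the definition of $\rho(f)$ if $\tau=0$, and $t=\tau$ can be taken if $F(\tau)>0$. This point is rigid, and hence rational. Fix $\alpha'<\alpha$ and $m$ such that $\alpha'F(t)-\sigma(t)\ge1/m$.

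Call a group *good* if its value is at least $\alpha'F(t)$. Every group has value at most 1, so at least $\kappa k$ groups are good, where $\kappa=(\alpha-\alpha')F(t)$. A good group has size exactly $t$. Deleting any of its pieces $y$ leaves value at most $\sigma(t)$, so $y\ge F(y)\ge1/m$. In particular, it has at most $m$ pieces.

If $N_e$ and $N_{e'}$ are good and have a common variable $v$, then (4) for both orders gives

$$\sum_{j\in N_e}z_j(v)^sx_j=\sum_{j\in N_{e'}}z_j(v)^sx_j,\qquad s=1,\dots,2m.$$

The same equality holds for $s=0$. At most $2m$ distinct numbers $z_j(v)$ occur with $x_j>0$, and their Vandermonde matrix is non-singular. Therefore, the pieces of the two groups give the same set of values to $v$.

*Case 2: $\tau>0$ and $F(\tau)\le0$.* Set $m=\lceil1/\tau\rceil$. By (A3), one can compute in polynomial time a rational $t\le1$ such that $\tau<t\le\tau(1+1/Q)$, $F(t)>0$ and $F(y)\le2F(t)$ for all $y\le t$.

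Each group has at most one piece greater than $\tau$, and only such a piece can have positive value. Call a group *good* if it has one. At least $\kappa k$ groups are good, where $\kappa=\alpha/2$. Let $j$ and $j'$ be the items of these pieces in two good groups with a common variable $v$. Constraint (4) with $s=1$ gives

$$\tau\big(1+z_j(v)-z_{j'}(v)\big)<t\le\tau(1+1/Q).$$

Hence $z_j(v)\le z_{j'}(v)$, and equality follows by symmetry.

In both cases, the variables of the good groups have lists of at most $m$ values such that the condition of each good group is satisfied by a pair from the lists. A random choice from the lists satisfies at least $\kappa k/m^2$ conditions in expectation.

All listed values occur in items with $x_j\ge1/m$, and there are at most $mk$ such items. Try all assignments that use only the values occurring in these items. There are at most $(2mk)^{2k}$ of them. Accept if one satisfies at least $\kappa k/m^2$ conditions. This procedure accepts every satisfiable instance, and it contradicts PIH for $\xi=\kappa/m^2$. □

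The classical argument against an FPTAS extends to penalties that are not too small.

**Theorem 3** *Suppose that $f(x)\ge c_0x^m$ on $(0,1)$ for some constants $c_0>0$ and $m\ge1$. Unless $\mathcal P=\mathcal{NP}$, FKPP$(f,d)$ has no FPTAS for any $d\ge2$.*

**Proof** Assume that $c_0\le1$ is rational and $m$ is an integer. The following form of equal-cardinality Partition is NP-complete (Garey and Johnson 1979): given integers $u_1,\dots,u_{2k}$ with sum zero, do $k$ of them have sum zero? Create items with profit 1 and weights $1+u_j/B$ and $1-u_j/B$, where $B>\max_j|u_j|$, and set $W_1=W_2=k$. Every feasible solution satisfies $\sum_jx_j\le k$. A set of $k$ whole items fits if and only if their numbers have sum zero.

Let $\lambda=c_0(4k)^{-m}\le1/4$ and $\varepsilon=\lambda/(2k)$. For a yes-instance, a $(1-\varepsilon)$-approximate solution has value greater than $k-\lambda$, and hence total penalty less than $\lambda$. Each fractional coordinate is then less than $1/(4k)$, and their sum is less than $1/2$. As $\sum_jx_j>k-1/4$, the solution contains $k$ whole items. Thus an FPTAS would decide the problem. □

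## 3 Penalties without rigid points: EPTAS

Let $f$ be admissible. The idea of the algorithm is as follows. If an important item has few similar items, it can be found by branching. If it has many, its fraction can be spread over them with a smaller total size, and the saved capacity pays for the differences between the items.

Call $p_jF(x_j)$ the *contribution* of item $j$. Fix an optimal solution $x^*$. Decreasing a coordinate preserves feasibility, so

$$F(x_j^*)\ge F(y)\quad\text{for }0\le y\le x_j^*.\tag{5}$$

In particular, contributions are non-negative. Assume that $x_j^*=0$ whenever $F(x_j^*)=0$. The algorithms always return a non-negative value, so assume also that $P^*>0$.

**Bounds.** Take $j$ with $F(x_j^*)>0$. If $F(\tau)>0$, then $P^*\ge p_jF(\tau)$. Otherwise, the largest feasible fraction of item $j$ exceeds $\tau$. It is a rational of length $O(L)$, so by Liouville's inequality it exceeds $\tau$ by at least $2^{-O(L)}$. In both cases, (A3) gives $2^{-O(L)}\le P^*\le\sum_jp_j$.

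Hence one of $O(L)$ powers of two is a number $U$ with $P^*\le U\le2P^*$. All of them are tried, and the analysis refers to the correct one.

**Levels.** The discretization follows Kovalev (2022). For a step $\Delta>0$ and an integer $\ell\ge1$ with $(\ell+1)\Delta\le p_j$, let $r_j(\ell,\Delta)$ be the answer to the query $(\ell\Delta/p_j,(\ell+1)\Delta/p_j)$. Set $r_j(0,\Delta)=0$. Giving *level* $\ell$ to item $j$ means setting $x_j=r_j(\ell,\Delta)$. The contribution is then at least $\ell\Delta$, which is called the *certified profit*. Solutions are compared by their total certified profit.

The *level of a fraction $y$* of item $j$ is $\ell=\max\{0,\lfloor p_jF(y)/\Delta\rfloor-1\}$. For this level, $r_j(\ell,\Delta)$ is defined and

$$r_j(\ell,\Delta)\le y,\qquad p_jF(y)-2\Delta\le\ell\Delta\le\max\{0,p_jF(y)\}.\tag{6}$$

**Remark 1** For $d=1$, take $\Delta=\varepsilon U/(4n)$. By (6), restricting the items to levels $\ell\le4n/\varepsilon$ loses at most $\varepsilon P^*$. The profit-based dynamic program of Kovalev (2022) solves the restricted problem exactly. This is an FPTAS for every admissible $f$.

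Call $x\in[0,1]$ *$(\alpha,K)$-replaceable* if some bundle with at most $K$ pieces has size at most $(1-1/K)x$ and value at least $\alpha F(x)$. This property is preserved when $K$ increases, and it holds for $x=0$.

**Lemma 2** *Given rationals $0<\alpha<\alpha'<\rho_0$ and $0<\eta\le1$, one can compute an integer $K$ such that every $x$ with $F(x)\ge\eta$ is $(\alpha,K)$-replaceable.*

**Proof** Choose an integer $m$ with $2/m\le(1-\alpha/\alpha')\eta$. For $\ell=1,\dots,m-1$, let $y_\ell$ be the answer to the query $(\ell/m,(\ell+1)/m)$. Then $\sigma(y_\ell)\ge\rho_0F(y_\ell)>\alpha'\ell/m$.

Enumerate finite lists of queries $(D'_s,D_s)$ until the answers have sum less than $y_\ell$ and $\sum_sD'_s\ge\alpha'\ell/m$. Such a list exists. Indeed, take a bundle of size less than $y_\ell$ and value greater than $\alpha'\ell/m$, delete its pieces of non-positive value, and choose $D'_s<D_s$ slightly below the value of each remaining piece.

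The answers form a bundle $Y_\ell$. Choose $K$ so that every $Y_\ell$ has at most $K$ pieces and size at most $(1-1/K)y_\ell$.

If $F(x)\ge\eta$, put $\ell=\lfloor mF(x)\rfloor-1\in\{1,\dots,m-1\}$. Then $y_\ell\le x$, and $Y_\ell$ has value at least $\alpha'(F(x)-2/m)\ge\alpha F(x)$. □

Fractions with a very small value of $F$ are handled by convexity.

**Lemma 3** *There is an integer constant $c_1\ge1$ with the following property. For $0<\varepsilon<1$ and $\eta=(\varepsilon/c_1)^{c_1}$, there is a feasible solution $\bar x$ with non-negative contributions and $P(\bar x)\ge(1-\varepsilon)P^*$, in which all but at most $d$ items satisfy $\bar x_j=0$ or $F(\bar x_j)\ge\eta$.*

**Proof** If $F(\tau)>0$, take $\bar x=x^*$ and use (5). Otherwise, let $\psi(y)=c(y-\tau)^a$. By (A3), there is $b=\tau+\Theta(\varepsilon)\le1$ such that $|F/\psi-1|\le\varepsilon/2$ on $(\tau,b]$.

Let $S=\{j\mid\tau<x_j^*<b\}$. Maximize the convex function $\sum_{j\in S}p_j\psi(x_j)$ over those vectors in $[\tau,b]^S$ that use no more of any capacity than $x^*$ uses on $S$. The maximum is attained at a vertex, and a vertex has at most $d$ coordinates strictly between $\tau$ and $b$.

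Substitute this vertex into $x^*$ and reset to zero its coordinates that equal $\tau$. The contribution of $S$ is multiplied by at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. By (5), all but at most $d$ positive coordinates now satisfy $F(\bar x_j)\ge F(b)=\Omega(\varepsilon^a)$. □

**Algorithm BR (branch and replace).** The parameters are an integer $K\ge2$ and $e\in\{0,d\}$. Set

$$q=dK,\qquad M=dK^3,\qquad\Delta=U/M,\qquad\delta=U/(Kn).$$

A *state* is a set $G$ of items with levels $\ell_j\le M$ of step $\Delta$ such that the residual capacities $C_i=W_i-\sum_{j\in G}w_{ij}r_j(\ell_j,\Delta)$ are non-negative.

In a given state, the *type* of an item $j\notin G$ is a table with one entry for each $\ell=0,\dots,M$. The entry is $\bot$ if $r_j(\ell,\Delta)$ is undefined or if $w_{ij}r_j(\ell,\Delta)>C_i$ for some $i$. Otherwise, it is the vector

$$\big(\lceil Mw_{ij}r_j(\ell,\Delta)/C_i\rceil\big)_{i=1,\dots,d},$$

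where $0/0=0$. The *pool* of the state contains $2M$ items of each type, or all items of the type if there are fewer. Keeping few representatives of a class is a standard device (see, e.g., Mastrolilli and Hutter 2006). Here the classes are recomputed in every state, relative to its residual capacities.

Algorithm BR starts from all states with $|G|\le e$ and performs two operations in each state that it reaches.

*Branching.* If fewer than $q$ branching steps have been made on the way to this state, generate every state obtained by adding one pool item with a level.

*Completion.* Consider every assignment of levels $\ell\le M$ of step $\Delta$ to at most $qK$ pool items that fits into $C$. Let $C'$ be the capacities left by the assignment. For all other items outside $G$, find a basic optimal solution of

$$\max\sum_{j,\ell}\ell\delta\,z_{j\ell},\ \text{ subject to }\ \sum_{j,\ell}w_{ij}r_j(\ell,\delta)z_{j\ell}\le C'_i\ \ \forall i,\qquad\sum_\ell z_{j\ell}=1\ \ \forall j,\qquad z\ge0,\tag{7}$$

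where $\ell$ ranges over the defined levels with $\ell\delta\le U/q$. The number of positive variables exceeds the number of items by at most $d$, so at most $d$ items use more than one level. As in Frieze and Clarke (1984), discard these items. The resulting solution is feasible.

The best solution found is returned.

**Lemma 4** *Let $0<\alpha\le1$. Let $\bar x$ be feasible with non-negative contributions, and let all but at most $e$ of its coordinates be $(\alpha,K)$-replaceable. Then Algorithm BR finds a solution of value at least $\alpha P(\bar x)-16P^*/K$ in time $2^{O(d^3K^5\log(dK))}\,n^eL^{O(1)}$.*

**Proof** There are at most $((M+1)^d+1)^{M+1}$ types. Hence there are $2^{O(dM\log M)}$ pairs of a pool item and a level. A sequence of branching steps followed by a completion selects at most $q+qK$ such pairs, and there are at most $(n(M+1)+1)^e$ initial states. This gives the running time.

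Let $E$ be the set of items whose coordinates are not replaceable. Call an item outside $E$ *large* if its contribution in $\bar x$ exceeds $U/q$. There are fewer than $q$ large items.

Start from $G=E$, where each item has the level of $\bar x_j$. While the pool contains a large item, add that item with the level of $\bar x_j$. By (6), each step gives a state, and the final state is reached by the algorithm and satisfies

$$\sum_{j\notin G}w_{ij}\bar x_j\le C_i,\qquad i=1,\dots,d.\tag{8}$$

Let $H$ be the set of large items outside $G$ in this state. None of them is in the pool. Therefore, for each $j\in H$, the pool contains $2M$ items of the type of $j$. Fewer than $M$ items contribute more than $\Delta$ to $\bar x$, so at least $M\ge qK$ of these pool items contribute at most $\Delta$.

For each $j\in H$, take a bundle that replaces $\bar x_j$. To each of its pieces $y$, assign a pool item $j'$ of the type of $j$ with contribution at most $\Delta$, called a *substitute*. There are at most $qK$ pieces in total, so all substitutes can be chosen distinct.

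Let $\ell$ be the level of the fraction $y$ of item $j$. Since $y\le\bar x_j$, packing this fraction alone is feasible. Hence $p_jF(y)\le U$ and $\ell\le M$. By (6) and (8), entry $\ell$ of the type of $j$ is not $\bot$. Equality of the types now shows that $r_{j'}(\ell,\Delta)$ is defined and

$$w_{ij'}r_{j'}(\ell,\Delta)\le w_{ij}y+C_i/M.$$

Give level $\ell$ to $j'$. As $qK/M=1/K$, the substitutes use at most

$$\Big(1-\frac1K\Big)\sum_{j\in H}w_{ij}\bar x_j+\frac{C_i}K\tag{9}$$

of capacity $i$. This is at most $C_i$, so the assignment is considered in the completion step.

Let $R$ consist of the items outside $G\cup H$ that are not substitutes. Each contributes at most $U/q$. For $j\in R$, put weight $1-1/K$ on the level of $\bar x_j$ of step $\delta$, and weight $1/K$ on level 0. Put the items of $H$ on level 0. By (6), (8) and (9), this is a feasible solution of (7).

Compared with $\alpha P(\bar x)$, the certified profit of the resulting solution suffers at most the following losses.

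| Source of loss | Bound |
|---|---|
| Levels of the items in $G$ and of the pieces | $2(d+qK)\Delta\le3U/K$ |
| Original contributions of the substitutes | $qK\Delta=U/K$ |
| Levels of the items in $R$ | $2n\delta=2U/K$ |
| Factor $1-1/K$ on $R$ | $U/K$ |
| Items discarded after solving (7) | $dU/q=U/K$ |

The sum is at most $8U/K\le16P^*/K$. □

**Theorem 4** *Let $f$ be admissible.*

*(a) If $f$ has no rigid point, then FKPP$(f,d)$ has an EPTAS for every fixed $d$.*

*(b) For every constant $0<\alpha<\rho(f)$, FKPP$(f,d)$ with $d$ in the input has an $\alpha$-approximation algorithm with running time $2^{O(d^3\log(2d))}L^{O(1)}$.*

**Proof** (a) Here $\rho_0=1$. Apply Lemma 3 with $\varepsilon/3$ to obtain $\bar x$ and $\eta$. Apply Lemma 2 with this $\eta$, $\alpha=1-\varepsilon/3$ and $\alpha'=1-\varepsilon/6$, and increase $K$ to at least $48/\varepsilon$. By Lemma 4, Algorithm BR with $e=d$ returns a value of at least $((1-\varepsilon/3)^2-\varepsilon/3)P^*\ge(1-\varepsilon)P^*$.

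(b) Here $\tau=0$. Fix rationals $\alpha<\alpha_1<\alpha'<\rho_0$. By (A3), there are $b>0$ and an integer $K_0$ such that

$$F((1-1/K_0)y)\ge\alpha_1F(y)>0\quad\text{for }0<y\le b.$$

Thus the coordinates $x_j^*\le b$ are $(\alpha_1,K_0)$-replaceable. By (5), the other coordinates satisfy $F(x_j^*)\ge F(b)$, and Lemma 2 applies to them.

Hence all coordinates of $x^*$ are $(\alpha_1,K)$-replaceable for a constant $K\ge16/(\alpha_1-\alpha)$ that does not depend on $d$. Apply Lemma 4 with $\bar x=x^*$ and $e=0$. □

Theorems 1, 2 and 4 give the main result.

**Corollary 1** *Let $f$ be admissible. Unless FPT = W[1], FKPP$(f,d)$ with fixed $d\ge2$ has an EPTAS if and only if $f$ has no rigid point. Under PIH, the supremum of the ratios attainable in time $g(d)L^{O(1)}$ equals $\rho(f)$.*

Consider $f(x)=(x-b)^2$ with rational $b\in[0,1]$. A point at which $F$ is left-continuous is not rigid, so only $t=1$ has to be examined. If $b=1/m$, then $m$ pieces slightly smaller than $b$ show that $\sigma(1)=1$. If $b=0$, many small pieces show the same. Conversely, let $b>0$ and $\sigma(1)=1$. Then there are bundles whose size tends to 1 and whose total penalty tends to 0. Their pieces tend uniformly to $b$, so $1/b$ is an integer. This proves the example in the introduction.

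Intermediate thresholds also occur. For instance, $F(x)=x^2/2$ on $(0,1)$ gives $\rho(f)=1/2$.

## 4 Piecewise polynomial penalties: FPTAS

If $F$ is Lipschitz continuous near a packed fraction, capacity can be saved by shrinking the fraction itself. For a positive penalty that is continuous at 1, only logarithmically many significant items can be close to the remaining jumps.

**Theorem 5** *Let $f$ be piecewise polynomial and let $d$ be fixed.*

*(a) If $f$ is continuous on $(0,1]$, then FKPP$(f,d)$ has an FPTAS.*

*(b) If $f$ is positive on $(0,1)$ and continuous at 1, then a $(1-\varepsilon)$-approximate solution can be found in time $(2n/\varepsilon)^{O(\log(2/\varepsilon))}L^{O(1)}$.*

**Proof** It suffices to obtain the ratio $1-O(\varepsilon)$ for $\varepsilon\le1/2$. Take $\bar x$ and $\eta$ from Lemma 3, and let $E$ be the set of at most $d$ exceptional items. Fix a rational $\zeta\in(0,1/4)$ such that $(0,\zeta]\cup[1-2\zeta,1)$ contains no breakpoint. A small set $Z$ of items to be enumerated is defined first.

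In case (a), put $Z=E$, and let $\Lambda$ be an integer Lipschitz constant of $F$ on $(0,1]$.

In case (b), let $\Lambda$ be an integer Lipschitz constant of $F$ on each of the intervals $(0,\zeta]$ and $[1-2\zeta,1]$. By (A1), $f\ge c_2>0$ on $[\zeta,1-\zeta]$. Define

$$T=\{j\mid\zeta<\bar x_j<1-\zeta\},\qquad T_p=\{j\in T\mid p_j\le p\}.$$

Maximize $\sum_{j\in T_p}p_jx_j$ over $[0,1]^{T_p}$ within the capacities that $\bar x$ uses on $T_p$, and discard the at most $d$ fractional items of an optimal vertex. The remaining items pay no penalty. Substituting them into $\bar x$ changes its value by at least $c_2\sum_{j\in T_p}p_j-dp$. Consequently,

$$c_2\sum_{j\in T_p}p_j\le dp+\varepsilon P^*\quad\text{for every }p>0.\tag{10}$$

Reset the items of $T_{\varepsilon P^*}$ to zero. By (10), this loses $O(\varepsilon)P^*$. For $p\ge\varepsilon P^*$, relation (10) shows that at most $2(d+1)/c_2$ items of $T$ have profit in $(p/2,p]$. Every item of $T\setminus E$ has $p_j\le P^*/\eta$. Hence only $O(\log(1/\varepsilon))$ items of $T$ remain. Let $Z$ consist of these items and $E$.

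In both cases, multiply all coordinates outside $Z$ by $1-\theta$, where $\theta=\min\{\zeta,\varepsilon\eta/\Lambda\}$. For each positive coordinate, the value of $F$ decreases by at most $\Lambda\theta\le\varepsilon F(\bar x_j)$. The resulting solution has value at least $(1-O(\varepsilon))P^*$.

The algorithm uses levels $\ell\le n/\varepsilon$ of step $\varepsilon U/n$. It enumerates $Z$ together with the levels of its items and computes the residual capacities $C_i$. For every level of every other item, it rounds the weight in constraint $i$ up to a multiple of $\theta C_i/n$. If $C_i=0$, only levels of zero weight in that constraint are allowed. It then maximizes the certified profit by dynamic programming over at most $(n/\theta+1)^d$ rounded weight vectors. This is the usual method for instances with spare capacity (see, e.g., Bringmann et al. 2026).

For the correct choice, the levels of the shrunken coordinates have rounded weight at most $(1-\theta)C_i+\theta C_i=C_i$. By (6), passing to levels loses at most $2\varepsilon U$. Since $1/\theta$ is polynomial in $1/\varepsilon$, the running time is $(n/\varepsilon)^{O(1)}L^{O(1)}$ in case (a) and $(n/\varepsilon)^{O(\log(1/\varepsilon))}L^{O(1)}$ in case (b). □

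Part (b) covers penalties with rigid points, such as the one with $F(x)=0$ for $x<1/2$ and $F(x)=x^2$ for $x\ge1/2$. For every such penalty and $d\ge2$, Theorem 1 shows that an exponent $o(\log(1/\varepsilon))$ would give an algorithm for $k$-SUM with exponent $o(k)$.

**Corollary 2** *Let $f$ be piecewise polynomial, and let it be positive and continuous on $(0,1)$. Let $d\ge2$ be fixed, and write $f(1-)=\lim_{x\uparrow1}f(x)$.*

*(a) If $f(1-)=0$, then FKPP$(f,d)$ has an FPTAS.*

*(b) If $f(1-)>0$ and $f(x)=o(x)$ as $x\downarrow0$, then it has an EPTAS, but no FPTAS unless $\mathcal P=\mathcal{NP}$.*

*(c) Otherwise, it has no EPTAS unless FPT = W[1], and no FPTAS unless $\mathcal P=\mathcal{NP}$.*

**Proof** Part (a) follows from Theorem 5(a). If $f(1-)>0$, then $f$ is a non-zero polynomial near 0 and is bounded away from zero on the rest of $(0,1)$. Hence Theorem 3 applies in (b) and (c).

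In (b), bundles of many small pieces give $\sigma(t)=t\ge F(t)$ for all $t$, and Theorem 4(a) applies. In (c), $f(x)\ge c_0x$ on $(0,1)$ for some $c_0\in(0,1]$. Thus $\sigma(1)\le1-c_0$, the point 1 is rigid, and Theorem 1 applies. □

The penalties $x(1-x)$, $x^2$ and $x/2$ belong to the three classes, in this order. The EPTAS criterion of Corollary 1 covers all admissible penalties, whereas a criterion for an FPTAS in the same generality remains open.
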